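# Sorting and Merging without Random Access in the Tensor Core Unit Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** We present algorithms in the Tensor Core Unit (TCU) model that move data to input-dependent positions while accessing only addresses fixed in advance. We assume $s\times s$ matrix products, $n\ge s^3$ items, and floating-point words with $O(\log n)$-bit significands and exponents. Stable compaction and merging take $O(n\log_s n)$ work. This is linear for $s=n^{\Omega(1)}$, whereas comparator and switching networks need $\Omega(n\log n)$. With $O(n)$ work per round, stable sorting by keys of $k\le\log_2 n$ bits takes $O(k+\log_s n)$ rounds, and applying a permutation that avoids a fixed pattern takes $O(\log_s n\cdot\log\log s)$ rounds. The sorting bound is optimal among programs that are linear in the data being moved. The compaction bound is optimal among those that are also subtraction-free.

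## 1 Introduction

Many parallel algorithms use a prefix sum (scan) to decide where data should go, and a scatter to put it there [3]. Stream compaction and radix sort are the standard examples. Zouzias and McColl [23] showed that the first step suits matrix hardware: their algorithm MatMulScan computes a scan in depth $O(\log_s n)$ with $O(n/s^2)$ products of $s\times s$ matrices. Through radix sort, they gave a positive answer to the question "can TCU sort?".

In that answer the tensor unit only computes addresses. The items are moved by random-access writes, and a machine with such writes runs radix sort in the same asymptotic work with no tensor unit at all. We ask whether the tensor unit can move the items itself.

The $(s^2,\ell)$-TCU model [5] adds to the RAM a unit that multiplies two $s\times s$ matrices in time $O(s^2+\ell)$. We study *oblivious* programs in this model: straight-line programs whose memory addresses do not depend on the data. MatMulScan is one such program. An instruction is either a matrix product, of work $s^2$, or an ordinary word operation on at most two operands, of work $1$. Instructions are arranged in parallel rounds, with concurrent reads allowed. The *depth* is the number of rounds, and the *width* is the largest work of a round. By Brent's theorem [4], work $W$ and depth $D$ give time $O(W(1+\ell/s^2)/p+(s^2+\ell)D)$ on $p$ tensor units, each with a scalar processor.

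Oblivious data movement has a classical obstacle. A network that switches indivisible items needs $\Omega(n\log n)$ operations to shift an array by a variable amount, and hence also to merge or to compact stably [13,15]. Multiplying by permutation matrices does not obviously help. It takes $s^2$ work to write down such a matrix, and the matrix applies the *same* permutation to all $s$ columns of the other operand.

The main contribution of the paper is MatMulScatter (Algorithm 1). It rests on the observation that one constant matrix, placed between two entrywise scalings, applies a *different* order-preserving map to every column. The scalings come from prefix sums. We obtain the following oblivious algorithms.

- Order-preserving scatter and gather, including stable compaction, take depth $O(\log_s n)$ and work $O(n\log_s n)$ (Theorem 1, Corollary 1). Merging takes the same work (Theorem 4).
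- Stable sorting by $k$-bit keys takes depth $O(k+\log_s n)$ at width $O(n)$ (Theorem 2).
- Permutations avoiding any fixed pattern can be applied in depth $O(\log_s n\cdot\log\log s)$ at width $O(n)$ (Theorem 3).

We also prove lower bounds for programs that treat the moved data linearly, with no restriction on how they process the keys. At width $O(n)$, the depth $k+\log_s n$ is optimal, and arbitrary permutations need depth $\Omega(\log n)$ for every $s$ (Theorem 5). If subtraction is also excluded, the tensor unit reduces the work of stable compaction by exactly a factor $\Theta(\log s)$ (Theorem 6).

Our arithmetic assumptions are as follows. The inputs are integers of $O(\log n)$ bits. Let $M=n^{O(1)}$ bound every integer that occurs, and every sum of absolute values formed by a scan. The unit works in floating point, with significands and exponents of $O(\log n)$ bits. We use only the standard error bound [11]

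$$|\mathrm{fl}(\mathbf A\mathbf x)-\mathbf A\mathbf x|\le\gamma\,|\mathbf A|\,|\mathbf x|\qquad\text{entrywise},\tag{1}$$

and that division has relative error at most $\gamma$. The significand is long enough that $\gamma\le 1/(64M)$. In particular, integer scans are exact after rounding. The exponent range is essential to our algorithms; see Section 2.5.

It remains to fix notation. Throughout, $s\ge2$ and $n\ge s^3$. We write $[N]=\{0,\dots,N-1\}$ and use $\odot$ for the entrywise product. Logarithms inside asymptotic notation are at least $1$. The lower triangular all-ones matrix of size $s$ is $\mathbf L_s$. An *item* is a tuple of $O(1)$ integer fields, and an empty position holds zeros. Finally, $\beta$ is the least power of two with $\beta\ge32sM$.

## 2 MatMulScatter: Order-Preserving Scatter in the TCU Model

An *order-preserving scatter* of length $N$ receives items $x_i$, marks $m_i\in\{0,1\}$ and targets $t_i\in[N]$. The targets are strictly increasing over the marked indices. The output holds each marked $x_i$ at position $t_i$ and is empty elsewhere.

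The algorithm adds one constant matrix to those of MatMulScan:

$$\mathbf Q_s:=\big(\beta^{\,2ji}\big)_{j,i\in[s]}.$$

Scale entry $i$ of a column by $\beta^{b_i}$ and multiply by $\mathbf Q_s$. Row $j$ of the product is then dominated by the entry that maximizes the *score* $2ji+b_i$. Each column has its own vector $\mathbf b$, and we choose it so that the right entry dominates every row.

**Algorithm 1** Matrix Multiplication Scatter

```text
 1: procedure MatMulScatter(x, m, t)                ▷ length N
 2:    r ← exclusive scan of m;   H ← ⌈log_s N⌉
 3:    attach d = i − r_i and e = t_i − r_i to each marked item i
 4:    for h = 0, …, H−1:  ShortMove(h, −digit_h(d))    ▷ pack
 5:    for h = H−1, …, 0:  ShortMove(h, +digit_h(e))    ▷ spread

 6: procedure ShortMove(h, δ)       ▷ each item moves by its own δ·s^h
 7:    list the positions by residue mod s^h, then by value
 8:    cut the list into columns of length s
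 9:    for o ∈ {−1, 0, 1}, in every column:
10:       BlockScatter the items whose target is o columns ahead
11:       shift the result by o columns
12:    add the three results and undo the listing

13: procedure BlockScatter(x, m, τ)      ▷ one column, targets in [s]
14:    (a_i, z_i) ← (i, τ_i) if m_i = 1, otherwise (−1−i, −1)
15:    σ ← Select(L_s, a, z)
16:    b_i ← −Σ_{u<i} (2σ_u + 1)         ▷ one product with L_s
17:    y ← Select(Q_s, b, x);   σ′ ← Select(Q_s, b, σ)
18:    return y, with y_j set to 0 wherever σ′_j ≠ j

19: procedure Select(A, a, x)            ▷ applied to each field of x
20:    w_i ← β^(a_i)
21:    return A(w ⊙ x) / (Aw), entrywise, rounded to nearest integers
```

Digits are taken in base $s$. The rearrangements in Lines 7, 8, 11 and 12 are fixed in advance, and a selection of items as in Line 10 is expressed by marks. The algorithm is therefore oblivious.

For an example of BlockScatter, let $s=4$ and send positions $1,3$ to targets $0,1$. Then $\boldsymbol\sigma=(-1,0,0,1)$ and $\mathbf b=(0,1,0,-1)$. The scores are $(0,\mathbf 1,0,-1)$ in row $0$ and $(0,3,4,\mathbf 5)$ in row $1$, so these rows receive $x_1$ and $x_3$. Line 18 clears the other two rows.

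### 2.1 Analysis

**Lemma 1.** *Let every entry $A_{ji}$ be zero or a power $\beta^{E_{ji}}$, and let all $E_{ji}$ and $a_i$ be integers of magnitude $O(s^2)$. Suppose that $E_{ji}+a_i$ has a unique maximizer $i^\ast$ among the nonzero entries of row $j$. Then entry $j$ of $\mathrm{Select}(\mathbf A,\mathbf a,\mathbf x)$ is exactly $x_{i^\ast}$.*

The proof is a rounding-error estimate, given in Appendix A.1.

**Lemma 2.** *BlockScatter performs any order-preserving scatter of length $s$. It uses $O(1)$ rounds, $O(s)$ scalar operations, and $O(1)$ products of $\mathbf L_s$ or $\mathbf Q_s$ with a column.*

*Proof.* The numbers $a_i$ are distinct. Among the indices $i\le u$, the largest $a_i$ belongs to the last marked index, if there is one. By Lemma 1, $\sigma_u$ is the target of that index, or $-1$ if there is none. Thus $\boldsymbol\sigma$ is nondecreasing.

In Line 17 the score of index $i$ in row $j$ is $f_j(i)=2ji+b_i$, and

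$$f_j(i+1)-f_j(i)=2(j-\sigma_i)-1 .$$

This difference is positive while $\sigma_i<j$ and negative afterwards. Hence $f_j$ has a unique maximizer: the first $i$ with $\sigma_i\ge j$, or $s-1$ if there is none.

If $j=\tau_i$ for a marked $i$, the maximizer is $i$, so $y_j=x_i$ and $\sigma'_j=j$. If $j$ is not a target, no entry of $\boldsymbol\sigma$ equals $j$, and Line 18 clears $y_j$. ∎

**Theorem 1.** *Algorithm 1 performs any order-preserving scatter of length $n$ in depth $O(\log_s n)$ and width $O(n)$. More generally, it solves independent instances of length $N$, with $s\le N=O(n)$ and total length $n'$, in depth $O(\log_s N)$ and width $O(n'+s^2)$.*

*Proof.* From one marked index to the next, $r_i$ increases by exactly one, while $i$ and $t_i$ increase by at least one. Hence $d_i=i-r_i$ and $e_i=t_i-r_i$ are nondecreasing over the marked indices, and both lie in $[N]$. For $g\in\{d,e\}$ define

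$$p^g_h(i)=r_i+s^h\lfloor g_i/s^h\rfloor .$$

Each $p^g_h$ is strictly increasing over the marked indices and takes values in $[N]$. Moreover,

$$p^d_0(i)=i,\qquad p^d_H(i)=p^e_H(i)=r_i,\qquad p^e_0(i)=t_i,$$

and $p^g_h(i)-p^g_{h+1}(i)=s^h\,\mathrm{digit}_h(g_i)$. So the moves requested in Lines 4 and 5 preserve order and end at the targets.

Consider one call of ShortMove. Every item stays in its residue class modulo $s^h$. In the list of Line 7, the move therefore still preserves order, and it displaces each item by fewer than $s$ places. Every target lies in the same column or an adjacent one. By Lemma 2, the three calls deliver all items. Their outputs have disjoint supports, so the sum in Line 12 is correct.

Each of the $2H$ calls takes $O(1)$ rounds and involves $O(N/s)$ columns per instance. For Line 2 we pad to a power of $s$ and run MatMulScan, skipping the columns that contain only padding. This takes $O(\log_s N)$ rounds, each with $O(N/s)$ columns [23]. All left operands are constant matrices, so any $s$ columns with the same left operand can share a product, even across instances. Incomplete groups of columns add $O(s^2)$ work per round. ∎

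**Corollary 1.** *The bounds of Theorem 1 also hold for:*

1. *stable compaction of the marked items, and stable sorting by one bit (split);*
2. *fill, in which each position receives the last marked item at or before it;*
3. *the gather $y_j=x_{g_j}$, for any nondecreasing input vector $\mathbf g$.*

*Proof.* Compaction scatters to the ranks $r_i$. A split is two scatters whose targets come from a scan.

For fill, compact the marked items together with their positions. Subtract from each item its predecessor, scatter the differences back, and scan.

For gather, mark the first index $j$ of each run of equal $g_j$. Scatter $j$ to position $g_j$, scatter $x_{g_j}$ from there to position $j$, and fill. ∎

### 2.2 Extend Algorithm 1 to Sorting

Repeating the split gives an oblivious radix sort of depth $O(k\log_s n)$. To make the two terms additive, we sort short blocks first and then move whole runs of equal keys. The next two lemmas handle the runs. The first applies Strassen's degeneration of one large matrix product into many independent ones [19].

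**Lemma 3.** *Let $2\le\lambda\le s$. In $O(1)$ rounds of width $O(s^2)$ one can compute at least $(s/4\lambda)^2$ products $\mathbf P\mathbf X$, each with its own $\lambda\times\lambda$ permutation matrix $\mathbf P$ and its own $\lambda\times\lambda$ integer matrix $\mathbf X$.*

*Proof.* Let $q=\lceil\lfloor s/\lambda\rfloor/2\rceil$, so that $q\ge s/(4\lambda)$ and $(2q-1)\lambda\le s$. Index the pairs by $u,v\in[q]$, and use blocks of size $\lambda\times\lambda$.

Let $\mathbf A$ have block $(u+v,u)$ equal to $\beta^{-v^2}\mathbf P_{uv}$, and zeros elsewhere. Let the right operand have block $(u,v)$ equal to $\mathbf X_{uv}$, and give the entries of this block the exponent $a=-2uv$. Apply Select to all columns.

In output block $(w,v)$, each admissible $u$ contributes one term to each entry, with score

$$-(w-u)^2-2uv=-(w-u-v)^2-2wv+v^2 .$$

For $w=u_0+v$, the unique maximizer is $u=u_0$. By Lemma 1, this output block is $\mathbf P_{u_0v}\mathbf X_{u_0v}$. The other output blocks are not used. ∎

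A *$\lambda$-sorter* is a gate that sorts at most $\lambda$ inputs. For all $N\ge\lambda\ge2$, there is a network of $\lambda$-sorters that sorts $N$ inputs in $O(\log_\lambda N)$ layers, with an absolute constant. This is due to Ajtai, Komlós and Szemerédi [1] for bounded $\lambda$; the general case is in Chvátal [6].

**Lemma 4.** *Let $2\le\lambda\le s$ and $\lambda\le\Delta\le n$. Suppose that $n$ labelled items form $O(n/\lambda)$ runs of equal labels, and that sorting them stably by label keeps every item inside its aligned block of length $\Delta$. Then they can be stably sorted in depth $O(\log_s n+\log_\lambda\Delta)$ and width $O(n)$.*

*Proof.* Cut the runs at the block boundaries. Then cut each run into pieces of $\lambda$ items, the last piece possibly shorter. There are $O(n/\lambda)$ pieces. A fill gives each item its offset within its run, and a scan then gives its piece number. An order-preserving scatter places the pieces in consecutive rows of $\lambda$ cells, using $O(n)$ cells in all.

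Give each row the key (label, row number), where unused rows get a label above all others. It suffices to sort the rows by key and compact the result.

The rows from one block form a group of at most $\Delta$ consecutive rows. By hypothesis, all keys in an earlier group are smaller than all keys in a later group. Sorting a window of rows therefore keeps each group in place, and keeps a sorted group sorted. Sort the aligned windows of $2\Delta$ rows, and then the windows offset by $\Delta$. Each group lies inside one of these windows, so the two passes sort all rows. They need $O(\log_\lambda\Delta)$ layers of $\lambda$-sorters.

It remains to execute one layer in $O(1)$ rounds of width $O(n)$. Pack its sorters into bins of at most $\lambda$ rows, so that at most one bin is less than half full. Pad the bins with dummy rows. There are $O(n/\lambda^2)$ bins.

In each bin, compare all pairs of rows by (sorter number, key). The rank of a row is a sum of $\lambda$ comparison bits. We place $\lfloor s/\lambda\rfloor$ such bit vectors in a column, multiply by $\mathbf L_s$, and take differences. Equality tests turn the ranks into a $\lambda\times\lambda$ permutation matrix. Lemma 3 applies these matrices to all bins with $O(n/s^2)$ products. ∎

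**Theorem 2.** *For $1\le k\le\log_2n$, an oblivious TCU program stably sorts $n$ items by $k$-bit keys in depth $O(k+\log_s n)$ and width $O(n)$.*

*Proof.* Let $K=2^k$. If $Ks>n$, then $K>n^{2/3}$. In this case the network of [1], applied to the pairs (key, index), has depth $O(k)$.

Otherwise, append items with the largest key until $Ks$ divides the length. This at most doubles $n$. Stably sort each aligned block of length $Ks$ as follows.

- If $K\le s$, use $k$ splits, starting from the least significant bit. The blocks have length at most $s^2$, so each split takes $O(1)$ rounds by Corollary 1.
- If $K>s$, use the network of [1] on (key, index). Its depth is $O(\log(Ks))=O(k)$.

Each block now has at most $K$ runs, so there are $O(n/s)$ runs in total. Apply Lemma 4 with $\lambda=s$ and with $\Delta$ equal to the whole length. ∎

### 2.3 Extend Algorithm 1 to Pattern-Avoiding Permutations and Merging

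A permutation *avoids* a pattern $\rho$ if none of its subsequences has the same relative order as $\rho$. Every class of permutations closed under taking patterns avoids some $\rho$, unless it contains all permutations.

We use the theorem of Marcus and Tardos [14]. For each $\rho$ there is a constant $c_\rho$ such that an $N\times N$ zero-one matrix with more than $c_\rho N$ ones contains ones, in distinct rows and columns, arranged as $\rho$.

**Theorem 3.** *Fix a pattern $\rho$. There is an oblivious TCU program that receives $n$ items and any $\rho$-avoiding permutation $\pi$ of $[n]$, and moves each item $i$ to position $\pi(i)$. It has depth $O(\log_s n\cdot\log\log s)$ and width $O(n)$, with constants depending on $\rho$.*

*Proof.* Let $\lambda_0=1$, $\lambda_1=2$, and $\lambda_{h+1}=\lambda_h^2$ for $h\ge1$. Let $H=O(\log\log s)$ be the least index with $\lambda_H\ge s$. The level-$h$ *cell* of item $i$ is

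$$C_h(i)=\big(\lfloor i/\lambda_h\rfloor,\ \lfloor\pi(i)/\lambda_h\rfloor\big),$$

and $\bar C_h(i)$ is the same pair reversed. Each item carries $i$ and $\pi(i)$, so it can compute its cells.

An occurrence of $\rho$ among the nonempty cells would give an occurrence in $\pi$. Hence level $h$ has at most $c_\rho\lceil n/\lambda_h\rceil$ nonempty cells.

Let $U_h$ be the arrangement of the items in lexicographic order of $(C_h,C_{h-1},\dots,C_0)$. Define $V_h$ likewise from $(\bar C_h,C_{h-1},\dots,C_0)$. Then $U_0$ is the input and $V_0$ is the required output. We perform an up-sweep and a down-sweep:

$$U_0\to U_1\to\dots\to U_H\to V_H\to\dots\to V_1\to V_0 .$$

The cells are nested. So in $U_h$, $U_{h+1}$, $V_h$ and $V_{h+1}$, every level-$h$ cell is contiguous and has the same internal order. It follows that $U_h\to U_{h+1}$ is a stable sort by the label $(C_{h+1},C_h)$, and $V_{h+1}\to V_h$ is a stable sort by $\bar C_h$. In both sorts the runs are the level-$h$ cells.

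The first sort keeps item $i$ in aligned block number $\lfloor i/\lambda_{h+1}\rfloor$ of length $\lambda_{h+1}$. The second keeps it in block number $\lfloor\pi(i)/\lambda_{h+1}\rfloor$.

For $h=0$, each sort is one layer of comparators. For $1\le h<H$, apply Lemma 4 with $\lambda=\lambda_h$ and $\Delta=\lambda_h^2$. The middle step $U_H\to V_H$ is a stable sort by $\bar C_H$ with $O(n/s)$ runs, so Lemma 4 applies with $\lambda=s$ and $\Delta=n$. Each of the $2H+1$ steps has depth $O(\log_s n)$. ∎

For merging, the targets are not given and have to be found by comparisons. We adapt the sampling idea of Valiant [20], using only order-preserving moves.

**Theorem 4.** *An oblivious TCU program merges two sorted vectors of $n$ items with $O(n\log_s n)$ work and depth $O(\log_s n\cdot\log\log n)$.*

The proof is in Appendix A.2.

### 2.4 Lower Bounds

Give each item a real *payload*, and call the rest of the input (keys, marks or targets) the *key input*. We call an oblivious program *payload-linear* if every payload-dependent value it computes is a linear combination of earlier such values, with coefficients that depend only on the key input. The coefficients may be arbitrary real functions of the key input, and computing them is free.

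A scalar instruction combines at most two values. An entry of a matrix product combines at most $s$ values, and its coefficients are entries of the operands. A program of work $W$ thus defines a fixed acyclic graph of in-degree at most $s$, with at most $W$ non-input vertices and at most $2W$ coefficients. The program is *subtraction-free* if these coefficients are always nonnegative.

For a given key input, let $\mathbf T$ be the linear map from input payloads to output payloads, and let $\mathbf P$ be the intended zero-one matrix. We require only that $\|\mathbf T-\mathbf P\|_2\le1/2$.

Comparator and switching networks are payload-linear and subtraction-free. So are the programs of Theorems 1–3, when run over the reals without rounding the payloads. To see that they meet the error requirement, note that each Select forms a convex combination with weight at least $1-s/\beta$ on the intended entry. After $D$ rounds, every entry of $\mathbf T-\mathbf P$ has magnitude at most $Ds/\beta\le D/(32M)$, and we may take $M\ge nD$.

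**Theorem 5.** *If a payload-linear program of work $W$ and depth $D$ realizes every member of a set $\mathcal F$ of permutations of $[n]$, then*

$$\binom{2W+nD}{nD}\ge\frac{|\mathcal F|}{9^n}.\tag{2}$$

*Consequently, for payload-linear programs and every $s$:*

1. *at width $O(n)$, stable sorting by $k$-bit keys, $1\le k\le\log_2n$, needs depth $\Omega(k+\log_s n)$;*
2. *applying arbitrary permutations needs depth $\Omega(\log n)$ at width $O(n)$, and work $\Omega(n\log n/\log D)$ at any width.*

*Proof.* Treat the coefficients as a vector $\mathbf c$ of $2W$ variables. Each entry $T_{ji}(\mathbf c)$ is a polynomial of degree at most $D$. For $\pi\in\mathcal F$, let $\mathbf c_\pi$ be coefficients that realize $\pi$, and put

$$q_\pi(\mathbf c)=\prod_{i\in[n]}T_{\pi(i),i}(\mathbf c).$$

These polynomials have degree at most $nD$. Hence the matrix $\mathbf G=(q_\pi(\mathbf c_{\pi'}))_{\pi,\pi'\in\mathcal F}$ has rank at most the left side of (2).

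Every diagonal entry of $\mathbf G$ is at least $2^{-n}$. Every column of $\mathbf T(\mathbf c_{\pi'})$ has norm at most $3/2$, so

$$\sum_{\pi\in\mathcal F}q_\pi(\mathbf c_{\pi'})^2\le\prod_i\sum_jT_{ji}(\mathbf c_{\pi'})^2\le(9/4)^n .$$

Cauchy–Schwarz on the singular values gives

$$\operatorname{rank}\mathbf G\ge\frac{(\operatorname{tr}\mathbf G)^2}{\|\mathbf G\|_F^2}\ge\frac{|\mathcal F|^2\,4^{-n}}{|\mathcal F|\,(9/4)^n}=\frac{|\mathcal F|}{9^n}.$$

This proves (2). In particular, $2W+nD\ge\log_2|\mathcal F|-n\log_29$.

For part 1, any item can be the only one with key $0$. Every input therefore has a path to output $0$, and so $s^D\ge n$.

Next let $K=2^k\ge4$. Consider the key sequences made of $\lfloor n/K\rfloor$ permutations of $[K]$, followed by copies of $K-1$. They all have the same sorted order, so their sorting permutations are distinct. Thus $|\mathcal F|\ge(K!)^{\lfloor n/K\rfloor}\ge(K/e)^{n/2}$, and $2W+nD\ge n(k/2-4)$. Since $W=O(nD)$ and $D\ge1$, we obtain $D=\Omega(k)$.

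For part 2, take $|\mathcal F|=n!$. The depth bound follows in the same way. For the work bound, $W\ge n$ because every output must be computed. The left side of (2) is then at most $(e(1+D))^{2W}$, and taking logarithms gives the claim. ∎

**Theorem 6.** *A subtraction-free payload-linear program for stable compaction has work $\Omega(n\log_s n)$. If it uses no matrix products, its work is $\Omega(n\log n)$.*

*Proof.* Let $N=\lfloor n/2\rfloor$ and $d=\lfloor\log_s(N/2)\rfloor$. For $t\in[N]$, leave exactly the first $t$ items unmarked. Then input $j+t$ must reach output $j$ for every $j\in[N]$.

At most $s^d\le N/2$ vertices reach a given output by a path of fewer than $d$ edges. By averaging, there is a $t$ such that, for at least $N/2$ indices $j$, every path from input $j+t$ to output $j$ has at least $d$ edges. Fix this $t$ and its coefficients.

The weight of a path is the product of its coefficients. For a vertex $v$, let $f_v(i)$ be the total weight of the paths from input $i$ to $v$. Let $g_v(j)$ be the total weight of the paths from $v$ to output $j$. By nonnegativity, $0\le g_v(j)f_v(i)\le T_{ji}$. The spectral norm is monotone on nonnegative matrices, so

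$$\sum_{j\in[N]}g_v(j)f_v(j+t)\le\|\mathbf g_v\|_2\|\mathbf f_v\|_2=\|\mathbf g_v\mathbf f_v^{\top}\|_2\le\|\mathbf T\|_2\le\tfrac32 .$$

Sum this over the at most $W$ non-input vertices. On the left, each path is counted once for each of its edges. Since $T_{j,j+t}\ge1/2$, the sum is at least $(N/2)\cdot d/2$. Hence $W\ge Nd/6=\Omega(n\log_s n)$. Without matrix products, the same argument applies with in-degree $2$. ∎

### 2.5 Discussion

The bounds are simplest when $n=s^{O(1)}$ and the width is $O(n)$. Order-preserving maps then take $O(1)$ rounds, and every proper pattern-closed class takes $O(\log\log n)$ rounds. Among payload-linear programs, stable $k$-bit sorting takes $\Theta(k)$ rounds and arbitrary permutations take $\Theta(\log n)$. In this regime, the radix sort suggested in [23] can give up random access at a constant-factor cost in work, and the resulting depth is optimal in that class.

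The price is exponent range. The nonzero operands lie within $2^{\pm O(s^2\log n)}$, so the exponent field needs $2\log_2s+\log_2\log_2n+O(1)$ bits. Asymptotically this is shorter than a memory address, but it exceeds what current formats offer at common tile sizes. We make no claim of a speedup on existing hardware, and the algorithms do not apply to fixed-point units. On the other hand, they work for any rounding mode and summation order that satisfies (1).

Since Algorithm 1 has constant left operands, a narrower format can run it with a smaller parameter $s'<s$, using block-diagonal operands. The depth then becomes $O(\log_{s'}n)$ at the same width.

The lower bounds do not cover programs that take payload words apart into bits. Theorem 6 also does not cover cancellation.

## 3 Related work

| Method | Task | Work | Oblivious |
|---|---|---|---|
| Scan and scatter [3,23] | Stable $k$-bit sort | $O(nk)$ | No |
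| Sorting network [1] | Stable sort, merge | $O(n\log n)$ | Yes |
| Goodrich [10] | Stable compaction | $O(n\log n)$ | Yes |
| Asharov et al. [2] | Unstable compaction | $O(n)$ | Yes |
| Lin–Shi [12] | Unstable $k$-bit sort | $O(nk)$ | Yes |
| Corollary 1, Theorem 4 | Stable compaction, merge | $O(n\log_s n)$ | Yes |
| Theorem 2 | Stable $k$-bit sort | $O(nk+n\log_s n)$ | Yes |

**Table 1.** Earlier oblivious bounds are stated for constant private memory. The last two rows use a floating-point TCU as described in Section 1.

Scans on tensor cores were introduced by Dakkak et al. [8] and analysed in the TCU model by Zouzias and McColl [23]. Later work builds sorting, compaction and segmented operations on such scans, and leaves the data-dependent moves to a vector unit [18,21]. The TCU Fourier transform of [5] yields a single cyclic shift in $O(n\log_s n)$ work, but compaction by repeated halving needs $\log n$ levels of shifts. We know of no earlier oblivious TCU algorithm for stable compaction or merging with $o(n\log n)$ work.

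Pippenger and Valiant [15] proved the lower bound for shifting networks. Lin, Shi and Xie [13] showed that, for indivisible items, stability forces $\Omega(n\log n)$ oblivious work even with one-bit keys. Our algorithms avoid these bounds because a matrix product mixes the items before one of them is recovered. Theorem 6 adapts the shifting argument to such mixtures.

Several ingredients are borrowed. Encoding a maximum in the exponents of an ordinary matrix product is due to Yuval [22]. The scores in Lemma 2 form a discrete Legendre transform, as in distance transforms [9], and scaling a fixed kernel to obtain a transport plan is the basis of entropic optimal transport [7]. Routing by the digits of the displacement is the usual compaction network; see [10]. The dimension count in Theorem 5 follows Shoup and Smolensky [17] and Radhakrishnan, Sen and Venkatesh [16]. What is new in Lemma 2 is the use of a fixed kernel as an exact router for each column separately, with controls that are themselves computed obliviously in linear work.

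## 4 Conclusion & Future Work

We showed that a floating-point tensor unit with $O(\log n)$-bit exponents can perform the order-preserving data movement that usually follows a scan. For payload-linear programs of linear width, this gives the tight depth $\Theta(k+\log_s n)$ for stable sorting by $k$-bit keys.

Three questions remain open. Can Theorem 1 be matched on a fixed-point unit? Can the factor $\log\log s$ be removed from Theorem 3? Can cancellation beat the bound of Theorem 6?

## A Appendix

### A.1 Correctness of Select (Lemma 1)

Multiplication by $w_i$ only changes an exponent, so it is exact. By our choice of exponent range, there is no overflow or underflow.

Let $\mu=\beta^{E_{ji^\ast}+a_{i^\ast}}$. The scores are integers, so $A_{ji}w_i\le\mu/\beta$ for all $i\ne i^\ast$. In particular, $\sum_iA_{ji}w_i\le2\mu$. Put

$$\eta=s/\beta+2\gamma\le\frac1{16M}.$$

By (1), the computed numerator and denominator in row $j$ are $\mu(x_{i^\ast}+\theta)$ and $\mu(1+\theta')$, where $|\theta|\le\eta M$ and $|\theta'|\le\eta$. Their exact quotient differs from $x_{i^\ast}$ by

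$$\frac{|\theta-x_{i^\ast}\theta'|}{1+\theta'}\le\frac{2\eta M}{1-\eta}<\frac17 .$$

The floating-point division adds an error of at most $\gamma(M+1/7)<1/32$. The total is below $1/2$, so rounding returns $x_{i^\ast}$. ∎

### A.2 Merging (Theorem 4)

Let the inputs be $\mathbf a$ and $\mathbf b$. Pad their common length to a power of two with large keys. Make all keys distinct by appending the name of the list and the index.

For a stride $g=2^h$, let $\mathbf z^{(g)}$ be the merged list of the samples $a_0,a_g,a_{2g},\dots$ and $b_0,b_g,b_{2g},\dots$. One comparison gives $\mathbf z^{(n)}$, and $\mathbf z^{(1)}$ is the answer. For $h\ge1$, we show how to pass from $\mathbf z=\mathbf z^{(g)}$ to $\mathbf z^{(g/r)}$, where $r=2^{\lceil h/3\rceil}$.

Regard the last entry of $\mathbf z$ as followed by $+\infty$. Let $u_t+1$ be the number of samples of $\mathbf a$ among $z_0,\dots,z_t$, and take $u_t=0$ if there are none. Define $v_t$ in the same way for $\mathbf b$. Both sequences are nondecreasing and are computed by scans.

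Suppose that $z_t\le a_i<z_{t+1}$. The last sample of $\mathbf a$ at or before $a_i$ is smaller than $z_{t+1}$, hence at most $z_t$. The next sample of $\mathbf a$, if any, exceeds $z_t$. Therefore $\lfloor i/g\rfloor=u_t$. The same holds for $\mathbf b$ and $v_t$. This justifies the following three steps.

1. For each $t$, gather the $r$ samples of stride $g/r$ in block $u_t$ of $\mathbf a$, and the $r$ such samples in block $v_t$ of $\mathbf b$. For each offset within a block, the gather indices are nondecreasing. Concatenating the offsets gives one nondecreasing gather per list, so Corollary 1 applies.
2. For each $t$, sort these $2r$ candidates. The rank of a candidate is a sum of $2r$ comparison bits. The item of a given rank is a sum of $2r$ candidates, each multiplied by an equality test. All these sums are differences of prefix sums at fixed addresses.
3. Mark the candidates that lie in $[z_t,z_{t+1})$, and compact the concatenation of all the lists.

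Every sample of stride $g/r$ lies in exactly one of these intervals, so the result is $\mathbf z^{(g/r)}$.

This refinement uses $O(1)$ scans, gathers and compactions on arrays of length $O(nr^2/g)=O(n2^{-h/3})$. Its depth is $O(\log_s n)$, and its work is $O((n2^{-h/3}+s^2)\log_s n)$. It replaces $h$ by $\lfloor2h/3\rfloor$, so there are $O(\log\log n)$ refinements, each with a different $h$. The total work is

$$O\big((n+s^2\log\log n)\log_s n\big)=O(n\log_s n),$$

because $s^2\le n^{2/3}$. ∎
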